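\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal K}
\newcommand{\Ev}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact bounds on misleading evidence for composite likelihoods in family-based association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A likelihood function measures evidence reliably because it seldom gives strong support to a false parameter value. For correlated family data one often has only a composite likelihood. Baskurt and Strug showed that, after a robust adjustment, its probability of misleading evidence tends to the bump function. This limit concerns local alternatives and a fixed design, and we show that it does not provide a bound at a given sample size. We then calibrate the adjusted profile composite likelihood so that two exact properties hold. (1) The probability of ever favouring a given false value by a factor $k$ is at most $1/k$, however the study is monitored or stopped. (2) At each fixed sample size it is at most $\Phi(-\sqrt{2\log k})$, the maximum of the bump function. The result is a single likelihood curve. It allows nuisance parameters, arbitrary dependence within families and misspecified margins. It requires a known moment bound, which is automatic for binary traits with bounded covariates and cannot be omitted in general. The calibrated and adjusted curves are asymptotically equivalent almost surely, so no information is lost to first order, and both bounds are attained in the limit. Vector parameters of interest are included, with (2) then holding for $k>\exp(n^{-1/2})$.
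\end{abstract}

\section{Introduction}

Association studies of a binary trait often include relatives, and the joint distribution of their responses is rarely known. A composite likelihood \citep{lindsay} avoids specifying it. \citet{bs} proposed reading such a function directly as a measure of evidence, and justified the proposal by large sample theory. They named small sample behaviour as a limitation and left a correction for future work. The issue is visible in their reading disorder study. The simulated family-wise bound reported there, $0.325$ for $1413$ effective tests at $k=1000$, corresponds to $2.3\times10^{-4}$ per marker, whereas the limiting bound is $1.0\times10^{-4}$. Genetic studies also tend to add families when the evidence is weak, and a theorem for a fixed design does not cover this. We first recall the properties that a measure of evidence should have.

\subsection{The likelihood paradigm}

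In the likelihood paradigm \citep{royall97}, the data are summarized by one function $L$, and $L(\psi)/L(\psi')$ is the strength of the evidence for $\psi$ against $\psi'$. Evidence is misleading when this ratio is at least $k>1$ and $\psi'$ is true. For a correct model without nuisance parameters, the probability that this happens at any time during sampling is at most $1/k$ \citep{ville,robbins}. This is the \emph{universal bound}. At a fixed large sample size the probability is close to the \emph{bump function}
\[
 b_k(c)=\Phi\Big(-\frac c2-\frac{\log k}{c}\Big),\qquad \max_{c>0}b_k(c)=\Phi\big(-\sqrt{2\log k}\big),
\]
where $c$ is the distance between the two values in standard errors \citep{royall00}. \citet{blume08} gives the corresponding approximation under sequential monitoring.

\citet{rt} restored the bump function for a wrong working model by raising the likelihood to a power; see also \citet{blume07}. Theorems 1 and 2 of \citet{bs} do this for composite and profile composite likelihoods. They state that the true value is eventually favoured by an arbitrarily large factor, and that the probability of misleading evidence tends to $b_k(c)$ along local alternatives. Related adjustments are due to \citet{cb} and \citet{pss}. All of these guarantees are asymptotic.

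Exact guarantees have been obtained in a different form. \citet{nguyen} extends the universal inference of \citet{wrb} to composite likelihoods with correct components. The weights are normalized to sum to one, which for $m$ independent relatives takes the $m$th root of the true likelihood. Betting arguments give sequential tests for bounded means \citep{wsr} and, with efficient growth rates, for estimating equations \citep{gao}; see also \citet{wr26}. At a fixed sample size, \citet{rw} and \citet{dgg} give confidence intervals that are both exact and asymptotically efficient. These methods attach a test to each hypothesized value, but they do not say that the \emph{ratio} of the statistics at two values is reliable. One can instead build a valid statistic for each ordered pair of values, but such statistics need not be the ratios of any one function.

Here we construct one function whose ratios obey the universal bound and the bound $\Phi(-\sqrt{2\log k})$ exactly, and which is asymptotically the adjusted profile composite likelihood. To our knowledge, no earlier robust likelihood has combined either exact bound with this equivalence. The main difficulty is to reconcile the pairwise statistics with a single curve without losing information.

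\section{Methods}

\subsection{Definitions and notation}

Let $O_1,O_2,\dots$ be independent families from an unknown distribution $g$. Each $O_i$ records the structure, responses and covariates of a family. The composite log-likelihood of one family is $cl(\theta;O)$, where $\theta=(\psi,\lambda)$ lies in a compact convex set $\Theta\subset\mathbb R^d$. The parameter of interest is $\psi\in\mathbb R^p$, and $\Psi$ is the set of its values. There need not be any nuisance parameter $\lambda$. We assume that $cl$ is three times continuously differentiable in $\theta$ on a neighbourhood of $\Theta$, and write $u_i(\theta)=\nabla cl(\theta;O_i)$. Vectors and arrays carry the Euclidean norm $|\cdot|$.

As in \citet{bs}, the object of inference is the minimizer $\theta_g=(\psi_g,\lambda_g)$ of the composite Kullback--Leibler divergence. It is the true value when the components are correct. Our exact results use only the following condition, in which $B\ge1$ is a known constant:
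\begin{equation}\label{K}
 E_g\,u_1(\theta_g)=0,\qquad E_g\{|u_1(\theta_g)|^4+|\nabla u_1(\theta_g)|^2\}\le B. \tag{K}
\end{equation}

The sensitivity and variability matrices are $H_g=-E_g\nabla u_1(\theta_g)$ and $J_g=E_g\{u_1(\theta_g)u_1(\theta_g)^T\}$. For symmetric $H$ and $J$, let $H^{\cdot\psi}$ be the first $p$ columns of $H^{-1}$ and $H^{\psi\psi}$ its leading $p\times p$ block. Put
\[
 G^{\psi\psi}=(H^{\cdot\psi})^TJH^{\cdot\psi},\qquad \Gamma=(G^{\psi\psi})^{-1},\qquad \Lambda=H^{\cdot\psi}\Gamma .
\]
Then
\begin{equation}\label{ident}
 \Lambda^TJ\Lambda=\Gamma,\qquad \Lambda^TH=(\Gamma,\ 0).
\end{equation}
If $H$ is singular or $G^{\psi\psi}$ is not positive definite, we set $\Gamma=0$ and $\Lambda=0$. At $(H_g,J_g)$ we write $\Gamma_g$ and $\Lambda_g$. Thus $\Gamma_g$ is the Godambe information for $\psi$.

For the first $n$ families, let $\hat\theta=(\hat\psi,\hat\lambda)$ maximize the composite likelihood and let $CL_p$ be its profile. Let $\hat H$ and $\hat J$ be the sample versions of $H_g$ and $J_g$ at $\hat\theta$. The adjusted profile composite likelihood is
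\begin{equation}\label{adj}
 A_n(\psi)=\Big\{\frac{CL_p(\psi)}{CL_p(\hat\psi)}\Big\}^{\hat\eta(\psi)},\qquad
 \hat\eta(\psi)=\frac{(\psi-\hat\psi)^T(\hat G^{\psi\psi})^{-1}(\psi-\hat\psi)}{(\psi-\hat\psi)^T(\hat H^{\psi\psi})^{-1}(\psi-\hat\psi)} .
\end{equation}
We take $\hat\eta=1$ if $\psi=\hat\psi$, or if $\hat H$ or $\hat J$ is not positive definite. Write $W_n=-\log A_n\ge0$.

For $p=1$, the exponent is the factor $\hat a/\hat b=\hat H^{\psi\psi}/\hat G^{\psi\psi}$ of \citet{bs}. For $p\ge2$ it is the vertical adjustment of \citet{cb}, applied to the profile. The dependence on direction is needed. With a constant exponent $\eta$ and $H_p=(H_g^{\psi\psi})^{-1}$, the log ratio at $\psi_g+h/\sqrt n$ has limiting mean $-\eta h^TH_ph/2$ and variance $\eta^2h^TH_p\Gamma_g^{-1}H_ph$. The mean is minus half the variance for all $h$ only if $\Gamma_g=\eta H_p$.

\subsection{Calibrating the composite likelihood}\label{sec:cal}

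We treat the two matrices as further nuisance parameters. A \emph{candidate} is a triple $\kappa=(\theta,H,J)$ with $\theta\in\Theta$ and $H,J$ symmetric, $|H|,|J|\le\sqrt B$. Let $\K(\psi')$ be the set of candidates whose parameter of interest is $\psi'$. Under \eqref{K}, $\kappa_g=(\theta_g,H_g,J_g)$ belongs to $\K(\psi_g)$. For a candidate $\kappa$ and a displacement $h\in\mathbb R^p\setminus\{0\}$ we define four statistics.

\medskip\noindent\emph{A check on the candidate.} Let
\[
 U_i=\big(u_i(\theta),\ \nabla u_i(\theta)+H,\ u_i(\theta)u_i(\theta)^T-J\big)\in\mathbb R^r,\qquad r=d+2d^2 .
\]
With $T_n=\sum_{i\le n}U_i$ and $Q_n=\sum_{i\le n}|U_i|^2+2nB$, put
\[
 N_n(\kappa)=(1+Q_n)^{-r/2}\exp\Big\{\frac{|T_n|^2}{2(1+Q_n)}\Big\}.
\]
This is a self-normalized normal mixture \citep{robbins,dkl}.

\medskip\noindent\emph{A local likelihood ratio.} Let $\xi_i=h^T\Lambda^Tu_i(\theta)$ and $\mu=B^{3/4}|\Lambda h|^3$. Put
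\[
 M_n(\kappa,h)=\exp\Big\{\sum_{i\le n}\xi_i-\frac12\sum_{i\le n}\xi_i^2-\frac{n\mu}3\Big\}.
\]

\medskip\noindent\emph{A delayed ratio.} For $j\ge1$, let $\sigma_j$ be the first $i$ with $M_i\le\exp(-4^j|h|)$. Set $M_n^{(j)}=M_n/M_{\sigma_j}$ if $\sigma_j\le n$, and $M_n^{(j)}=1$ otherwise. With $\beta=|h|+|\Lambda h|$, put
\[
 \tilde M_n=\sum_{j\ge1}2^{-j}M_n^{(j)},\qquad \Ev_n(\kappa,h)=\frac{\tilde M_n+\beta N_n(\kappa)}{1+\beta}.
\]

\medskip\noindent\emph{A normal score for a fixed sample size.} Let $v=h^T\Gamma h$ and
\[
 q_n=\Phi\Big(-\frac{\sum_{i\le n}\xi_i}{\sqrt{nv}}\Big)+\frac{\mu}{2v^{3/2}\sqrt n},
\]
with $q_n=1$ if $v=0$. Put
\[
 \alpha_n=\min\Big\{\frac12,\ \frac{n+1}{n}\,q_n,\ \frac{n+1}{N_n(\kappa)}\Big\},\qquad z_n(\kappa,h)=-\Phi^{-1}(\alpha_n).
\]
The score $z_n$ depends on $h$ only through its direction.

\medskip
Let $s_n=0$ if $p=1$ and $s_n=n^{-1/2}$ if $p\ge2$. For $\psi\ne\psi'$ and $h=\psi-\psi'$, the largest log ratio that we allow in favour of $\psi$ against $\psi'$ is
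\begin{equation}\label{w}
 w_n(\psi',\psi)=\inf_{\kappa\in\K(\psi')}\min\Big[\max\{\log\Ev_n(\kappa,h),0\},\ \max\{\tfrac12z_n(\kappa,h)^2,s_n\}\Big].
\end{equation}
Taking the worst candidate, while discounting implausible ones, follows \citet{bb}. The \emph{calibrated composite likelihood} is $L_n=\exp(-D_n)$, where
\begin{equation}\label{D}
 D_n(\psi_0)=\inf\Big\{\sum_{j=1}^t w_n(\psi_{j-1},\psi_j)+W_n(\psi_t)\Big\}.
\end{equation}
The infimum is over $t\ge0$ and $\psi_1,\dots,\psi_t\in\Psi$ with $\psi_j\ne\psi_{j-1}$. This is the familiar construction of a potential from chains, as in \citet{rock}. Prefixing a point to a chain, and telescoping along a chain, show that $D_n$ is the largest function $f$ on $\Psi$ such that
\begin{equation}\label{adm}
 f\le W_n\quad\text{and}\quad f(\psi')-f(\psi)\le w_n(\psi',\psi)\ \text{ for all }\psi\ne\psi'.
\end{equation}
In particular $A_n\le L_n\le1=L_n(\hat\psi)$. As an infimum of Borel functions over a Borel set, $D_n$ is universally measurable. The evidence for $\psi$ against the true value is
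\[
 R_n(\psi)=L_n(\psi)/L_n(\psi_g).
\]

\subsection{Performance properties of the calibrated likelihood}

The first theorem involves no approximation.

\begin{thm}\label{thm1}
Let $g$ be any distribution satisfying \eqref{K}.
\begin{enumerate}[label=(\alph*)]
\item For every $\psi\in\Psi$ and every $k>1$,
\[
 P_g\{R_n(\psi)\ge k\text{ for some }n\ge1\}\le 1/k .
\]
Moreover, $E_g[R_\tau(\psi)\,1\{\tau<\infty,\ R_\tau(\psi)>1\}]\le1$ for every stopping time $\tau\ge1$.
\item For every $n\ge1$, every direction $h\neq0$ and every $k>e^{s_n}$,
\[
 P_g\{R_n(\psi_g+th)\ge k\text{ for some }t>0\text{ with }\psi_g+th\in\Psi\}\le\Phi\big(-\sqrt{2\log k}\big).
\]
For a scalar parameter of interest, this holds for every $k>1$.
\end{enumerate}
\end{thm}

For scalar $\psi$, part (b) applies to all false values on one side of $\psi_g$ at once, including a value chosen after seeing the data. Hence the support set $\{\psi:L_n(\psi)>1/k\}$ has coverage at least $1-2\Phi(-\sqrt{2\log k})$ for every $n$.

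A constant function would also satisfy Theorem \ref{thm1}. The next theorem shows that $L_n$ keeps the information in the adjusted composite likelihood.

\begin{thm}\label{thm2}
Let $g$ satisfy \eqref{K} and the regularity conditions of Appendix \ref{sec:reg}.
\begin{enumerate}[label=(\alph*)]
\item There are constants $c,C>0$ such that, almost surely, for all large $n$ and all $\psi\in\Psi$,
\[
 \log\frac{L_n(\psi_g)}{L_n(\psi)}\ge c\,n|\psi-\psi_g|^2-C\log n .
\]
\item Almost surely,
\[
 \sup_{\psi:\ A_n(\psi)\ge n^{-1/25}}\Big|\log\frac{L_n(\psi)}{A_n(\psi)}\Big|=O(n^{-1/5}\log n).
\]
\item Let $c_n(\psi)=\{n(\psi-\psi_g)^T\Gamma_g(\psi-\psi_g)\}^{1/2}$. For every $k>1$,
\[
 \sup_{\psi\in\Psi,\ \psi\ne\psi_g}\big|P_g\{R_n(\psi)\ge k\}-b_k(c_n(\psi))\big|\to0 .
\]
\item For every $k>1$, $P_g\{R_n(\psi)\ge k\text{ for some }n\}\to1/k$ as $\psi\to\psi_g$, $\psi\ne\psi_g$.
\end{enumerate}
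\end{thm}

Both theorems are proved in Appendix A. Parts (a) and (c) of Theorem \ref{thm2} are the two performance properties of \citet{bs}. Here they hold uniformly over $\psi$, with an estimated adjustment, and for vector $\psi$. Parts (c) and (d) show that both bounds of Theorem \ref{thm1} are approached under every regular $g$.

The delays are there for the following reason. Near $\hat\psi$, we can match $\log M_n$ with the difference of two log-likelihood values only up to an error of order $|h|\log n$. The error is small for one pair. But a chain in \eqref{D} may jump arbitrarily often between points of almost equal likelihood, and the errors could then add up and flatten the curve. Waiting for $M_i$ to fall before starting the ratio earns a bonus of order $n^{1/5}|h|$, in return for a fraction of order $n^{-1/5}$ of the log ratio. The bonus pays for the error on every link, however many links there are. For the same reason, the weight given to $N_n$ is proportional to $|h|$. Mixtures of strategies triggered at different levels go back to Doob's upcrossing argument, and are used for another purpose by \citet{dawid}.

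\subsection{Correlated binary data}

Consider the working independence likelihood with logistic margins,
\[
 cl(\theta;O)=\sum_j\big[y_jx_j^T\theta-\log\{1+\exp(x_j^T\theta)\}\big].
\]
If families have at most $m$ members and $|x_j|\le R$, then $|u|\le mR$ and $|\nabla u|\le mR^2/4$. So \eqref{K} holds with $B=\max\{1,\ m^4R^4+m^2R^4/16\}$ whenever $\theta_g$ is interior to $\Theta$. With an intercept and an additively coded genotype, $R^2=5$.

Theorem \ref{thm1} therefore applies whatever the allele frequency, the prevalence and the dependence among relatives, and whether or not the logistic margins are correct. By strict concavity, Theorem \ref{thm2} applies as soon as $H_g$ and $J_g$ are positive definite.

Bounded scores are not essential. For correctly specified marginal components, Minkowski's inequality bounds the moments in \eqref{K} by moments of the separate components. These can be computed from the working model without knowing the dependence.

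\section{Examples}

The following examples show that some calibration is necessary, and mark two limits to what it can achieve. In (a) and (b) each family is a pair of binary responses, with $S=Y_1+Y_2$,
\[
 cl(\psi;O)=S\log\psi+(2-S)\log(1-\psi),\qquad\Theta=[1/4,3/4].
\]
One constant $B$ serves for all distributions with $\psi_g$ interior.

\begin{prop}\label{prop}
\begin{enumerate}[label=(\alph*)]
\item Let $a>1$ and $1<k<\exp\{(a-1)^2/2\}$. There are regular distributions $g_n$ with correct margins, and nonrandom values $\psi_n$, such that
\[
 \liminf_n P_{g_n}\{A_n(\psi_n)/A_n(\psi_{g_n})\ge k\}\ge ae^{-a}.
\]
\item Fix $n$, $k>1$ and $\psi\ne1/2$. Let $L$ be any evidence function such that $L(\psi)/L(1/2)\ge k$ for some sample. Then $P_g\{L(\psi)/L(1/2)\ge k\}>b_k(c_n(\psi))$ for some regular $g$ with correct margins and $\psi_g=1/2$.
\item Let $cl(\psi;Y)=-(Y-\psi)^2/2$ and $\Theta=[-1,1]$. No evidence function has both the universal bound and the property $L(\psi_g)/L(\psi)\to\infty$ in probability, for all $\psi\neq\psi_g$ and all regular, finitely supported $g$.
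\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $g_n$ give probability $a/n$ to $(1,1)$ and divide the rest equally between $(0,1)$ and $(1,0)$. Then $\psi_{g_n}=1/2+a/(2n)$. With probability tending to $ae^{-a}$, exactly one pair is concordant. On this event $\hat\psi=\psi_n:=1/2+1/(2n)$, and
\[
 \hat\eta=\frac{2\hat\psi(1-\hat\psi)n^2}{n-1}\sim\frac n2,\qquad \log\frac{CL_p(\psi_n)}{CL_p(\psi_{g_n})}\sim\frac{(a-1)^2}{n}.
\]
The product tends to $(a-1)^2/2$.

(b) Give probability $\delta/2$ to each concordant outcome and $(1-\delta)/2$ to each discordant outcome, where $0<\delta\le1/2$. Then $\psi_g=1/2$ and $\Gamma_g=4/\delta$. Every sample has probability at least $(\delta/2)^n$. On the other hand, $b_k(c_n(\psi))\le\exp\{-n(\psi-1/2)^2/(2\delta)\}$, which is smaller when $\delta$ is small.

(c) This is the argument of \citet{bsav}. Take a regular, finitely supported $g$ with mean $0$. Mixing it with mass $\delta$ at $1/(2\delta)$ moves $\psi_g$ to $1/2$, and changes probabilities for $n$ observations by at most $n\delta$. Letting $\delta\to0$ in the universal bound gives $P_g\{L(0)/L(1/2)\ge2\}\le1/2$ for every $n$.
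\end{proof}

For $a=5$ and $k=1000$, part (a) gives a probability above $0.033$ for all large $n$. This is more than $300$ times the maximum of the bump function and more than $30$ times the universal bound. Part (b) shows that the whole bump function cannot serve as an exact bound, although its maximum can. Part (c) shows that a restriction such as the known bound in \eqref{K} cannot simply be dropped.

\section{Adjustment for multiple testing}

Suppose that $N$ markers are typed in each family, and that \eqref{K} holds at each. Let $\psi$ be the log odds ratio and call a marker null if $\psi_g=0$. By Theorem \ref{thm1}(b), at any fixed $n$,
\[
 P\Big\{\text{$L_n(\psi)/L_n(0)\ge k$ for some $\psi$ at some null marker}\Big\}\le2N\Phi\big(-\sqrt{2\log k}\big).
\]
This needs neither simulation nor an assumption on linkage disequilibrium.

Now fix an alternative $\psi_1$ in advance, and let recruitment depend on the results at all markers. The proof of Theorem \ref{thm1}(a) applies to the filtration generated by the complete family records. The family-wise probability of ever seeing $L_n(\psi_1)/L_n(0)\ge k$ at a null marker is therefore at most $N/k$. Further, the final ratios, with those not exceeding one replaced by zero, have expectation at most one at null markers. They are thus e-values, and the procedure of \citet{wr22} applied to them controls the false discovery rate.

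\section{Summary}

The adjusted profile composite likelihood can be replaced by an asymptotically equivalent curve whose probability of misleading evidence is bounded exactly. The bound is $1/k$ under arbitrary monitoring and $\Phi(-\sqrt{2\log k})$ at a fixed sample size. Neither can be lowered for this curve. For logistic margins with bounded covariates and bounded family size, the only requirement is that $\theta_g$ be interior to the parameter space.

There are limitations. We have not optimized the constants or studied the method numerically, and with a crude $B$ the curve may be nearly flat at practical sample sizes. Its computation involves the global minimizations \eqref{w} and \eqref{D}, and it depends on the order in which the families are listed. The large sample theorem assumes more moments than \citet{bs} do. Finally, for vector $\psi$ the fixed sample bound is not proved for thresholds $1<k\le\exp(n^{-1/2})$.

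\newpage
\section*{Supplemental Material}
\appendix

\section{Proofs of the theorems}

\subsection{Regularity conditions}\label{sec:reg}

We call $g$ \emph{regular} if the following conditions hold. They are not needed for Theorem \ref{thm1}, and no constant in them has to be known.
\begin{enumerate}[label=A\arabic*.]
\item The point $\theta_g$ is interior to $\Theta$. It is the only maximizer of $E_g\{cl(\theta;O)-cl(\theta_g;O)\}$ and the only zero of $E_gu_1(\theta)$ in $\Theta$.
\item $H_g$ and $J_g$ are positive definite.
\item $F_i=\sup_{\theta\in\Theta}\{|u_i(\theta)|+|\nabla u_i(\theta)|+|\nabla^2u_i(\theta)|\}$ satisfies $E_gF_1^4<\infty$.
\end{enumerate}

Besides the classical limit theorems, we use three published results.

\emph{Ville's inequality} \citep{ville}. A nonnegative supermartingale starting at one has supremum at least $k$ with probability at most $1/k$.

\emph{The Berry--Esseen inequality} \citep{ks}. For iid $\xi_i$ with mean zero and variance $v>0$, the distribution function of $\sum_{i\le n}\xi_i/\sqrt{nv}$ differs from $\Phi$ by at most $E|\xi_1|^3/(2v^{3/2}\sqrt n)$.

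\emph{The almost sure central limit theorem} \citep{lp}. Let $S_i$ be the partial sums of iid variables with mean zero and finite variance. Almost surely, the measures $(\log n)^{-1}\sum_{i\le n}i^{-1}\delta_{S_i/\sqrt i}$ converge weakly to the normal law with that variance. The same holds for vectors. Indeed, the scalar result applied to rational linear combinations gives tightness and identifies the characteristic function of any limit.

\subsection{Proof of Theorem \ref{thm1}}

We start from the inequality
\begin{equation}\label{elem}
 \exp(x-x^2/2)\le1+x+\min(x^2/2,\ |x|^3/3),\qquad x\in\mathbb R .
\end{equation}
For $x\ge0$ it follows from $\log(1+x)\ge x-x^2/2$. For $x=-y<0$, put $\chi(y)=\exp(-y-y^2/2)$. Then $\chi(y)\le e^{-y}\le1-y+y^2/2$. Also $\chi(0)=1$, $\chi'(0)=-1$ and $\chi''(y)=y(2+y)\chi(y)\le2y$, so $\chi(y)\le1-y+y^3/3$.

In the rest of this proof all statistics are evaluated at $\kappa_g$. By \eqref{K}, $E_gU_i=0$ and $E_g|U_i|^2\le\sqrt B+B\le2B$. For $t\in\mathbb R^r$, \eqref{elem} gives
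\[
 E_g\exp(t^TU_i-|t|^2|U_i|^2/2)\le1+B|t|^2\le\exp(B|t|^2).
\]
So $\exp(t^TT_n-|t|^2Q_n/2)$ is a nonnegative supermartingale starting at one. Its integral against the standard normal law of $t$ is $N_n$, which therefore has the same property.

Next, $E_g\xi_i=0$ and $E_g|\xi_i|^3\le\mu$. By \eqref{elem}, $E_g\exp(\xi_i-\xi_i^2/2)\le e^{\mu/3}$. Thus the factors $M_i/M_{i-1}$ have conditional mean at most one. Now $M^{(j)}_n$ is the product of those factors with $\sigma_j<i\le n$, and the event $\{\sigma_j<i\}$ is determined by the first $i-1$ families. Hence each $M_n^{(j)}$ is a nonnegative supermartingale starting at one. So are the convex combinations $\tilde M_n$ and $\Ev_n$.

(a) The case $\psi=\psi_g$ is trivial. Otherwise $\log R_n(\psi)=D_n(\psi_g)-D_n(\psi)\le w_n(\psi_g,\psi)$ by \eqref{adm}. Since $\kappa_g\in\K(\psi_g)$,
\[
 R_n(\psi)\,1\{R_n(\psi)>1\}\le\Ev_n(\kappa_g,\psi-\psi_g).
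\]
Ville's inequality gives the first claim. Optional stopping and Fatou's lemma give the second.

(b) If $v>0$, then $\xi_i$ has variance $v$ by \eqref{ident}, and the Berry--Esseen inequality gives $P_g(q_n\le\alpha)\le\alpha$ for $0<\alpha<1$. This is trivial if $v=0$. With Markov's inequality for $N_n$, we obtain for $\alpha<1/2$
\[
 P_g(\alpha_n\le\alpha)\le\frac{n\alpha}{n+1}+\frac{\alpha}{n+1}=\alpha .
\]
Suppose that $R_n(\psi_g+th)\ge k$ for some $t>0$, where $\log k>s_n$. By \eqref{adm} and \eqref{w}, $z_n(\kappa_g,th)^2/2\ge\log k$. As $z_n$ does not depend on $t$, this is the single event $\alpha_n\le\Phi(-\sqrt{2\log k})$. \qed

\subsection{Proof of Theorem \ref{thm2}}

The plan is to exhibit a function $f$ that satisfies \eqref{adm} and is close to $W_n$. Then $f\le D_n\le W_n$.

All the lemmas hold almost surely for all sufficiently large $n$. Constants, including those in $O(\cdot)$, are nonrandom and may depend on $g$, $B$ and $\Theta$. The constants $c$ and $C$ may change from line to line. Write
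\[
 \ell=\log n,\qquad\rho=\sqrt{\ell/n},\qquad j_n=\lfloor(\log_2n)/5\rfloor,\qquad\eps=2^{-j_n}\in[n^{-1/5},2n^{-1/5}),
\]
\[
 V(\psi)=\tfrac n2(\psi-\hat\psi)^T\Gamma_g(\psi-\hat\psi),\qquad S_i=\Lambda_g^T\sum_{l\le i}u_l(\theta_g).
\]
The random walk $S_i$ has centred steps with covariance $\Gamma_g$.

\begin{lemma}\label{lem1}
We have $|\hat\theta-\theta_g|\le C\rho$. There are positive constants $c_1,c_2,C_1,C_2$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item For all $\psi'\in\Psi$ and $\kappa\in\K(\psi')$,
\[
 \log N_n(\kappa)\ge c_1n|\kappa-\kappa_g|^2-C_1\ell,\qquad V(\psi')\le C_2(n|\kappa-\kappa_g|^2+\ell).
\]
\item $W_n\ge c_2V$ on $\Psi$. For each fixed $K$, $W_n=V\{1+O(\rho)\}$ uniformly on $\{V\le K\ell\}$.
\item Fix $K$. Uniformly over $\psi'$, $h$ and $\kappa\in\K(\psi')$ with $|\kappa-\kappa_g|\le K\rho$, we have $\Gamma=\Gamma_g+O(\rho)$, $\Lambda=\Lambda_g+O(\rho)$ and
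\[
 \sum_{i\le n}\xi_i=nh^T\Gamma_g(\hat\psi-\psi')+O(|h|\ell),\qquad\sum_{i\le n}\xi_i^2=nh^T\Gamma_gh+O(n\rho|h|^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar u(\theta)$, $\bar H(\theta)$ and $\bar J(\theta)$ be the sample means of $u_i(\theta)$, $-\nabla u_i(\theta)$ and $u_i(\theta)u_i(\theta)^T$. By A3 and the law of the iterated logarithm, their values at $\theta_g$ are within $\rho$ of $0$, $H_g$ and $J_g$. By the strong law, $\sum_{i\le n}F_i^j\le Cn$ for $j=1,\dots,4$. Since $\Theta$ is convex, uniformly on $\Theta$,
\begin{equation}\label{HJ}
 \bar H(\theta)=H_g+O(\rho+|\theta-\theta_g|),\qquad\bar J(\theta)=J_g+O(\rho+|\theta-\theta_g|).
\end{equation}
By A2 and \eqref{HJ},
\begin{equation}\label{ubar}
 |\bar u(\theta)|\ge c|\theta-\theta_g|-\rho
\end{equation}
on a fixed ball around $\theta_g$. Outside this ball, A1, compactness and the uniform strong law keep $|\bar u|$ away from zero. So \eqref{ubar} holds on all of $\Theta$ after reducing $c$. The uniform strong law and A1 also give $\hat\theta\to\theta_g$. Therefore $\bar u(\hat\theta)=0$, and \eqref{ubar} gives $|\hat\theta-\theta_g|\le C\rho$.

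(i) The three blocks of $T_n/n$ are $\bar u(\theta)$, $H-\bar H(\theta)$ and $\bar J(\theta)-J$. By \eqref{HJ} and \eqref{ubar}, $|\kappa-\kappa_g|\le C(|T_n|/n+\rho)$. Also $Q_n\le Cn$ for all candidates. Substitution in the definition of $N_n$ proves the first inequality. The second follows from $|\psi'-\hat\psi|\le|\kappa-\kappa_g|+C\rho$.

(ii) Let $cl_n(\theta)=\sum_{i\le n}cl(\theta;O_i)$. By \eqref{HJ},
\begin{equation}\label{taylor}
 cl_n(\hat\theta)-cl_n(\theta)=\tfrac n2(\theta-\hat\theta)^T\{H_g+O(\rho+|\theta-\hat\theta|)\}(\theta-\hat\theta).
\end{equation}
The left side is at least $cn|\theta-\hat\theta|^2$ on $\Theta$. This follows from \eqref{taylor} on a fixed ball, and from A1 and the uniform strong law outside it. Also $\hat H=H_g+O(\rho)$ and $\hat J=J_g+O(\rho)$, so $\hat\eta$ is bounded away from zero. Hence $W_n\ge c_2V$.

Now let $V(\psi)\le K\ell$, so that $|\psi-\hat\psi|=O(\rho)$. For this $\psi$, the minimizer over $\lambda$ of $(\theta-\hat\theta)^TH_g(\theta-\hat\theta)$ is within $C|\psi-\hat\psi|$ of $\hat\theta$, and so lies in $\Theta$. By \eqref{taylor} at that point and the quadratic lower bound, the maximizer of $cl_n(\psi,\cdot)$ is also within $C|\psi-\hat\psi|$ of $\hat\theta$. Thus
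\[
 \log\frac{CL_p(\hat\psi)}{CL_p(\psi)}=\tfrac n2(\psi-\hat\psi)^T(H_g^{\psi\psi})^{-1}(\psi-\hat\psi)\{1+O(\rho)\}.
\]
Multiplying by $\hat\eta(\psi)$ gives $V(\psi)\{1+O(\rho)\}$.

(iii) The matrices $\Gamma$ and $\Lambda$ are smooth functions of $(H,J)$ near $(H_g,J_g)$. We have $|\theta-\hat\theta|=O(\rho)$ and $\bar u(\hat\theta)=0$. So \eqref{HJ} gives $n\bar u(\theta)=nH_g(\hat\theta-\theta)+O(\ell)$ and $\bar J(\theta)=J_g+O(\rho)$. Both expansions now follow from \eqref{ident}.
\end{proof}

\begin{lemma}\label{lem2}
Fix $K$. For all $h\ne0$ and all candidates with $|\kappa-\kappa_g|\le K\rho$,
\[
 \log\tilde M_n\ge\log M_n-\eps(\log M_n)_++|h|/\eps .
\]
\end{lemma}

\begin{proof}
We first show that $\sigma_j\le n$ for all $j\le j_n$. Consider the $2p$ balls of radius $1/(2\sqrt p)$ centred at the signed coordinate vectors of $\mathbb R^p$. Each has positive probability under $N(0,\Gamma_g)$, and its boundary has probability zero. Apply the almost sure central limit theorem at $n^{0.9}$ and at $n^{0.85}$, and subtract. This shows that each ball contains $S_i/\sqrt i$ for some $i\in[n^{0.85},n^{0.9}]$.

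Given $h$, one of the centres $e$ satisfies $h^Te\le-|h|/\sqrt p$. For the corresponding $i$,
\[
 h^TS_i\le-|h|\,n^{0.425}/(2\sqrt p).
\]
Moreover $|\Lambda^Tu_l(\theta)-\Lambda_g^Tu_l(\theta_g)|\le C\rho F_l$. Since $\sum_{l\le i}F_l\le Cn^{0.9}$,
\[
 \log M_i\le\sum_{l\le i}\xi_l\le h^TS_i+C|h|\,n^{0.4}\sqrt\ell\le-|h|\,n^{0.4}.
\]
As $4^{j_n}\le n^{0.4}$, the claim follows.

Consequently $\log M_n^{(j)}\ge\log M_n+4^j|h|$ for $j\le j_n$. For every $j$ we have $\log M_n^{(j)}\ge\min(0,\log M_n)$, because $M_{\sigma_j}\le1$. The weights with $j>j_n$ sum to $\eps$. Jensen's inequality gives
\[
 \log\tilde M_n\ge(1-\eps)\log M_n+\eps\min(0,\log M_n)+|h|\sum_{j=1}^{j_n}2^j ,
\]
and the last sum is at least $1/\eps$.
\end{proof}

We now define the comparison function. With the constants of Lemma \ref{lem1}, let
\[
 K_0^2=\frac{2C_1+c_1+6}{c_1},\qquad c_0=\min\Big\{\frac12,\ \frac{c_2}2,\ \frac{c_1}{4C_2},\ \frac1{20C_2(K_0^2+1)}\Big\},
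\]
\[
 f=\varphi(V),\qquad\varphi(y)=(1-\eps)\{\min(y,\ell/20)-\eps\}_++c_0(y-\ell/20)_+ .
\]
For large $n$, the function $\varphi$ is nondecreasing, vanishes on $[0,\eps]$, and has slope at most $1-\eps$. It also satisfies
\begin{equation}\label{phi}
 c_0y-1\le\varphi(y)\le\ell/20+c_0y .
\end{equation}

\begin{lemma}\label{lem3}
The function $f$ satisfies \eqref{adm}. Hence $f\le D_n\le W_n$.
\end{lemma}

\begin{proof}
If $V\le\ell/(10c_2)$, then $f\le(1-\eps)V\le W_n$ by Lemma \ref{lem1}(ii), since $\rho=o(\eps)$. Otherwise \eqref{phi} gives $f\le c_2V\le W_n$. This proves the first part of \eqref{adm}.

For the second part, fix $\psi'$, $\psi=\psi'+h$ and $\kappa\in\K(\psi')$, and put $\Delta=f(\psi')-f(\psi)$. Since $w_n\ge0$, we may assume $\Delta>0$. We must show that
\begin{equation}\label{goal}
 \log\Ev_n(\kappa,h)\ge\Delta,\qquad\text{and}\qquad\alpha_n\le\Phi(-\sqrt{2\Delta})\ \text{ if }\Delta>s_n .
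\end{equation}
We will use the elementary bound
\begin{equation}\label{tail}
 \Phi(-y)\ge\Phi'(y+1)\ge e^{-y^2}/7,\qquad y\ge0 .
\end{equation}

\emph{Case 1: $|\kappa-\kappa_g|>K_0\rho$.} By \eqref{phi}, Lemma \ref{lem1}(i) and the choice of the constants,
\[
 2f(\psi')+2\ell\le\tfrac12c_1n|\kappa-\kappa_g|^2+(\tfrac12c_1+3)\ell\le\log N_n .
\]
Since $\Delta\le f(\psi')$, we get $N_n\ge n^2e^{2\Delta}$. Thus $\alpha_n\le(n+1)n^{-2}e^{-2\Delta}$, and \eqref{tail} gives the second claim in \eqref{goal}.

If $\beta\le1$, the bounds on $\sum F_i$ and $\sum F_i^2$ give $\log M_n\ge-Cn\beta$. Hence $\tilde M_n\ge\min(1,M_n)\ge1-Cn\beta$. With $C\ge1$, this last bound is trivially true for $\beta>1$ as well. Therefore
\[
 \Ev_n-1\ge\frac{\beta}{1+\beta}(N_n-Cn-1)\ge\tfrac14\min(1,|h|)\,n^2e^{2\Delta}.
\]
On the bounded convex set $\Psi$, the function $f$ has Lipschitz constant at most $Cn$. So $e^\Delta-1\le\Delta e^\Delta\le Cn\min(1,|h|)e^\Delta$. This is at most $\Ev_n-1$ for large $n$, which is the first claim.

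\emph{Case 2: $|\kappa-\kappa_g|\le K_0\rho$.} Lemma \ref{lem1}(i) gives $V(\psi')\le C_2(K_0^2+1)\ell$, so $f(\psi')\le\ell/10$ by \eqref{phi}. Since $\Delta>0$, we have $V(\psi)<V(\psi')$, and therefore $|h|\le C\rho$. Put
\[
 \Delta_0=V(\psi')-V(\psi)=nh^T\Gamma_g(\hat\psi-\psi')-\tfrac n2h^T\Gamma_gh .
\]
Then $0<\Delta\le(1-\eps)\Delta_0$.

By Lemma \ref{lem1}(iii) and $|h|\le C\rho$, we have $\log M_n=\Delta_0+O(|h|\ell)$. The map $y\mapsto y-\eps y_+$ is $1$-Lipschitz, and $\log(1+\beta)\le C|h|$. So Lemma \ref{lem2} gives
\[
 \log\Ev_n\ge\log\tilde M_n-C|h|\ge(1-\eps)\Delta_0+|h|(1/\eps-C\ell)\ge\Delta .
\]
This is the first claim in \eqref{goal}.

For the second claim, let $\Delta>s_n$ and put
\[
 t=\sqrt{nh^T\Gamma_gh},\qquad z=nh^T\Gamma_g(\hat\psi-\psi')/t,\qquad y=\sqrt{2\Delta}.
\]
Then $0<\Delta_0=tz-t^2/2\le z^2/2$. So $z>0$ and $y\le(1-\eps/2)z$. Also $z\le\sqrt{2V(\psi')}\le C\sqrt\ell$ by the Cauchy--Schwarz inequality.

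We have $z\ge n^{-1/4}$. For $p\ge2$ this follows from $\Delta>n^{-1/2}$. For $p=1$ it holds because $z^2=2V(\psi')$, and $f(\psi')>0$ forces $V(\psi')>\eps$.

By Lemma \ref{lem1}(iii),
\[
 Z:=\frac{\sum_{i\le n}\xi_i}{\sqrt{nv}}=z+O(\ell/\sqrt n),\qquad\frac{n+1}{n}\,q_n\le\Phi(-Z)+\frac C{\sqrt n}.
\]
Since $\eps z\ge n^{-0.45}$, it follows that $Z\ge y+\eps z/4$ for large $n$. By \eqref{tail},
\[
 \Phi(-y)-\Phi(-Z)\ge\tfrac14\eps\min(z,1)\,\Phi'(y+1)\ge\tfrac1{28}\eps\min(z,1)\,e^{-y^2}.
\]
If $z\le1$, then $y\le1$ and the right side is at least $cn^{-0.45}$. If $z>1$, we use $y^2\le2f(\psi')\le\ell/5$ to see that it is at least $cn^{-0.4}$. In both cases it exceeds $C/\sqrt n$ for large $n$. Hence $\alpha_n\le\Phi(-y)$.

The sample size beyond which these estimates hold does not depend on $\psi'$, $h$ or $\kappa$. Taking the infimum over $\kappa$ completes the proof.
\end{proof}

We can now prove the four parts of the theorem. Lemma \ref{lem3}, Lemma \ref{lem1}(ii) and \eqref{phi} give
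\begin{equation}\label{final}
 D_n\ge c_0V-1\ \text{ on }\Psi,\qquad|D_n-V|+|W_n-V|\le C\eps\ell\ \text{ on }\{V\le\ell/20\}.
\end{equation}
Lemma \ref{lem1}(iii) at $\kappa_g$ gives
\begin{equation}\label{lin}
 n\Gamma_g(\hat\psi-\psi_g)=S_n+O(\ell).
\end{equation}
Thus $V(\psi_g)$ is bounded in probability, and is $O(\log\log n)$ almost surely.

(a) We have $\log\{L_n(\psi_g)/L_n(\psi)\}=D_n(\psi)-D_n(\psi_g)$. By \eqref{final}, $D_n(\psi_g)\le\ell$ for large $n$, and $D_n(\psi)\ge c_0V(\psi)-1\ge cn|\psi-\psi_g|^2-C\ell$.

(b) By Lemma \ref{lem1}(ii), $W_n\le\ell/25$ implies $V\le\ell/20$ for large $n$. The claim follows from \eqref{final}.

(c) It suffices to treat sequences $\psi_n=\psi_g+h_n$ for which $h_n/|h_n|$ converges and $c_n(\psi_n)\to c\in[0,\infty]$. If $c<\infty$, then $V(\psi_n)$ is bounded in probability. By \eqref{final} and \eqref{lin},
\[
 \log R_n(\psi_n)=h_n^TS_n-\tfrac12c_n(\psi_n)^2+o_p(1),
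\]
which converges in law to $N(-c^2/2,c^2)$. For $c>0$, the probability of reaching $\log k$ tends to $b_k(c)$. For $c=0$, both this probability and $b_k(c_n(\psi_n))$ tend to zero. If $c=\infty$, then $D_n(\psi_n)\to\infty$ in probability by \eqref{final}, while $D_n(\psi_g)$ is bounded in probability. Again both quantities tend to zero.

(d) The upper bound is Theorem \ref{thm1}(a). For the lower bound, let $h=\psi-\psi_g\to0$ along a sequence for which $h/|h|$ converges, and put $v=h^T\Gamma_gh$. Fix $0<t_0<t_1<\infty$ and consider $n\in[t_0/v,t_1/v]$. For these $n$ we have $V(\psi)\le2V(\psi_g)+t_1=O(\log\log n)$, and $|h|\ell\to0$. So \eqref{final} and \eqref{lin} show that, almost surely and uniformly in this range,
\[
 \log R_n(\psi)=h^TS_n-nv/2+o(1).
\]
By Donsker's theorem, the right side at $n=\lceil t/v\rceil$ converges weakly to $\mathcal B(t)-t/2$, where $\mathcal B$ is standard Brownian motion. Therefore
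\[
 \liminf P_g\{R_n(\psi)\ge k\text{ for some }n\}\ge P\Big[\sup_{t_0\le t\le t_1}\{\mathcal B(t)-t/2\}>\log k\Big].
\]
The supremum of $\mathcal B(t)-t/2$ over $t>0$ has the standard exponential law. Letting $t_0\to0$ and $t_1\to\infty$ gives the lower bound $1/k$. \qed

\end{document}
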